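\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{principle}{Principle}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restated}[1]{\par\medskip\noindent{\bf #1.}\ \itshape}{\par\medskip}

\newcommand{\V}{\mathcal{V}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Rel}{\operatorname{Rel}}

\begin{document}

\title{Causal Sufficiency and Irrelevant Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckers defines actual causation by inserting a notion of causal sufficiency into a general scheme, according to which a cause is a Necessary Element of a Sufficient Set. He rejects some of the resulting definitions for missing cases of counterfactual dependence, one for accepting a preempted backup, and one for accepting a switch. He leaves open what other notions of sufficiency might achieve. I show that these three defects cannot all be avoided. This holds for both of his interpretations of necessity and for {\em every} context-independent notion of sufficiency that treats a sufficient set as an intervention guaranteeing the effect. All twelve of his definitions can be put in this form. Suppose such a definition respects counterfactual dependence, and links every part of a cause to the effect by a chain of direct causes. Then in one context of a model with $n+5$ variables, it accepts as causes $n$ variables that cannot change the effect under any intervention. One variable in this model has three values and the rest are binary. That is optimal: I construct a notion of sufficiency that meets both requirements on binary models and never cites such a variable. Even on binary models, however, no definition in the scheme that meets both requirements is strongly counterfactual. Both obstacles disappear if the two clauses of the scheme may use different notions of sufficiency.
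\end{abstract}

\section{Introduction}

For several decades, the idea that a cause is a {\em Necessary Element of a Sufficient Set} (NESS) has been the main rival to the idea that a cause makes a difference to its effect \citep{wright88}. Causal models raised the hope that the two could be reconciled \citep{pearl09}. The most systematic attempt to do so is that of \citet{beckers21}, who sets up a scheme with two slots, one for sufficiency and one for necessity. Six notions of sufficiency and two of necessity give him twelve definitions of actual causation, {\bf Def 1} to {\bf Def 12}. The first of these coincides with {\bf Modified HP}, the definition of \citet{halpern15}.

Beckers then narrows down the field. {\bf Def 3} and {\bf Def 10} miss cases of counterfactual dependence. {\bf Def 4} counts a preempted backup as a cause. {\bf Def 8} counts the flipping of a railroad switch as a cause of a train's arrival, although the switch cannot affect the arrival under any intervention. The winner is {\bf Def 2}. But he notices that it too sometimes cites a variable on which the effect depends under no intervention: in his terms, it is not {\em strongly counterfactual}.\footnote{See his Example 7.8. Numbered items attributed to Beckers without further reference are from the arXiv version of \citet{beckers21}. He has since reached almost the same verdicts along two other routes \citep{beckers22,beckers25}.} As he stresses that there are many more notions of sufficiency than his six, one naturally hopes that a better one will remove this feature.

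This paper determines how far that hope can be realized. I allow any notion of sufficiency that does not depend on the context and that treats a sufficient set as an intervention which guarantees the effect. Call the definitions obtained in this way {\em NESS definitions}. I ask two things of them, both of which {\bf Def 2} delivers. Counterfactual dependence should imply causation ({\bf Dependence}), and every part of a cause should be linked to the effect by a chain of direct causes ({\bf Contribution}). For NESS definitions with these two properties the situation is as follows.

\begin{enumerate}
\item All of them cite variables that are {\em irrelevant}, in the sense that they cannot change the effect under any intervention. Indeed, in arbitrarily large models all but five of the variables can be irrelevant and yet be causes in one and the same context. A single three-valued variable is enough for this (Theorem \ref{thm:race}).
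\item On binary models irrelevant causes can be avoided, by means of a new notion of sufficiency (Theorem \ref{thm:repair}).
\item Even on binary models, none of them is strongly counterfactual. In a model with six variables, each accepts as a cause the absence of something that could only have helped to bring the effect about (Theorem \ref{thm:cycle}).
\end{enumerate}

The demands themselves are consistent. They are all met, in all models, once the necessity clause may use a different notion of sufficiency than the sufficiency clause (Theorem \ref{thm:mixed}). What fails is the thought at the heart of NESS, that the sufficiency a set has with the cause is the same sufficiency that it lacks without it.

The closest earlier results concern one definition at a time. Besides the examples just mentioned, \citet[Theorems 2 and 3]{cness} shows that neither his formalization of Wright's account nor the definition of \citet{bv17} is strongly counterfactual. It is also a familiar informal point that sufficiency accounts exclude a preempted backup by making its sufficient set mention that nothing got there first \citep{strevens07,wright11}. To my knowledge, it has not been shown before that causes which make no difference are forced by the NESS scheme itself.

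Section \ref{sec:sem} fixes notation. Section \ref{sec:ness} introduces NESS definitions, and Section \ref{sec:principles} states the principles by which I assess them. The main lower bound is in Section \ref{sec:race}. Section \ref{sec:binary} deals with binary models, and Section \ref{sec:two} with the use of two notions of sufficiency. All proofs are in the Appendix.

\section{Structural Equations Modeling}\label{sec:sem}

\begin{definition}
A {\em causal model} $M$ has a finite set $\V$ of endogenous variables, each with a finite range of at least two values. Some of them are {\em roots}: a root $V$ has the equation $V=U_V$, where $U_V$ is an exogenous variable of its own. Every other $V\in\V$ has an equation $F_V$ that gives its value as a function of the other endogenous variables. The variables on which $F_V$ depends are the {\em parents} of $V$. The parent relation is acyclic, and its transitive closure is the {\em ancestor} relation.
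\end{definition}

Confining exogenous variables to equations of the form $V=U$ follows Beckers. It lets us identify a {\em context} $\vec{u}$ with an assignment of values to the roots. A context determines the {\em actual} value $v^*$ of each variable $V$. If $X$ is a binary root, then $\vec{u}^X$ is the context that differs from $\vec{u}$ just at $X$.

A {\em setting} $p$ assigns values to a set $\dom(p)\subseteq\V$. It is {\em true} in $\vec{u}$ if these are the actual values. I write $p|_{\vec{A}}$ for its restriction to $\dom(p)\cap\vec{A}$. As usual, $(M,\vec{u})\models[p]\,Y=y$ means that $Y=y$ holds in $\vec{u}$ once the equations for $\dom(p)$ are replaced by the constants given by $p$. I often use the fact that setting a variable to the value it takes anyway changes nothing.

Finally, for $\vec{D}\subseteq\V$, let $M^{\vec{D}}$ be the model in which the members of $\vec{D}$ have been turned into roots and all other equations are as in $M$.

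\section{NESS Definitions}\label{sec:ness}

\subsection{Notions of Sufficiency}

Throughout, the effect is $Y=y$, and the settings that may suffice for it do not involve $Y$. Beckers works with the following three notions.\footnote{He also has an ``actual'' variant of each, in which only the actual context is considered. He notes that direct and strong sufficiency occur in \citet{weslake} as well.}

\begin{definition}
A setting $p$ is {\em weakly sufficient} for $Y=y$ if $[p]\,Y=y$ holds in all contexts.

It is {\em strongly sufficient for $Y=y$ along $\vec{N}$} if $Y\in\vec{N}\subseteq\V\setminus\dom(p)$ and there is a setting $\vec{N}=\vec{n}$, including $Y=y$, such that $[p,c]\,\vec{N}=\vec{n}$ holds in all contexts and for all settings $c$ of $\V\setminus(\dom(p)\cup\vec{N})$.

It is {\em directly sufficient} for $Y=y$ if it is strongly sufficient along $\{Y\}$.
\end{definition}

I retain only what these have in common.

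\begin{definition}\label{def:notion}
A {\em notion of sufficiency} consists of a collection of {\em networks}, a reflexive and transitive relation $\leq$ on them, and a relation ``$p$ is sufficient for $Y=y$ along $N$ in $M$'', such that:
\begin{description}
\item[S1.] If $p$ is sufficient for $Y=y$ along some network, then it is weakly sufficient for $Y=y$.
\item[S2.] $p$ is sufficient for $Y=y$ along $N$ in $M$ iff it is so in $M^{\dom(p)}$.
\end{description}
We say that $p$ is sufficient {\em within} $N$ if it is sufficient along some $S\leq N$.
\end{definition}

The two conditions spell out that a sufficient set acts as an intervention. By S1 the intervention guarantees the effect, and by S2 the equations that it overrides play no role. Nothing else is assumed. Sufficiency need not be transitive, or preserved by enlarging the set, or invariant under renaming variables. Networks may be sets of variables ordered by inclusion, as they are for Beckers, but they may just as well be paths, sets of edges, or anything else. A notion that makes no use of networks has a single one.

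\subsection{General Form of Causation}

The following is Beckers's General Definition of Causation, applied to an arbitrary notion of sufficiency.

\begin{definition}\label{def:ness}
A {\em NESS definition} is given by a notion of sufficiency and a choice between {\em contrastive} and {\em minimal} necessity. It says that $\vec{X}=\vec{x}$, with $Y\notin\vec{X}$, is a {\em cause} of $Y=y$ in $(M,\vec{u})$ if:
\begin{description}
\item[AC1.] $\vec{X}=\vec{x}$ and $Y=y$ are true in $\vec{u}$.
\item[AC2.] There are a {\em witness} $\vec{W}\subseteq\V\setminus(\vec{X}\cup\{Y\})$ and a network $N$ such that:
\begin{description}
\item[(a)] {\em Contrastive:} for some $\vec{x}'$, $(\vec{X}=\vec{x}',\vec{W}=\vec{w}^*)$ is not sufficient for $Y=y$ within $N$.\\
{\em Minimal:} $\vec{W}=\vec{w}^*$ is not sufficient for $Y=y$ within $N$.
\item[(b)] $(\vec{X}=\vec{x},\vec{W}=\vec{w}^*)$ is sufficient for $Y=y$ along $N$.
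\end{description}
\item[AC3.] No proper subset of $\vec{X}$, at its actual values, satisfies AC2.
\end{description}
Each conjunct of a cause is {\em part of a cause}.\footnote{Beckers requires $\vec{x}'$ to differ from $\vec{x}$ in every coordinate. Given AC3 this makes no difference, since unchanged coordinates can be moved to the witness.}
\end{definition}

When the context and the effect are clear, I call a variable a cause if its actual value is a cause all by itself.

\begin{proposition}\label{pro:twelve}
Each of {\bf Def 1} to {\bf Def 12}, and hence {\bf Modified HP}, is equivalent to a NESS definition.
\end{proposition}

In particular, {\bf Def 2} and {\bf Def 8} combine strong sufficiency with contrastive and minimal necessity respectively, and {\bf Def 3} combines direct sufficiency with either.

Definition \ref{def:notion} does not let sufficiency vary with the context. A sufficient set may rely on any background condition, but it has to do so by containing it. Some restriction of this kind is needed for what follows. Otherwise we could call a setting sufficient in $\vec{u}$ iff it is a single $X=x$ with $(M,\vec{u})\models[X\gets x]\,Y=y$, and the plain but-for test would count as a NESS definition.

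\section{Four Principles}\label{sec:principles}

The first principle is the one Beckers uses against {\bf Def 10}.

\begin{principle}[{\bf Dependence}]
If $X=x$ and $Y=y$ are true in $\vec{u}$, with $X$ distinct from $Y$, and $(M,\vec{u})\models[X\gets x']\,Y\neq y$ for some $x'$, then $X=x$ is a cause of $Y=y$.
\end{principle}

The second generalizes his objection to {\bf Def 4}. A preempted backup is not a cause, because the process leading from it to the effect is broken somewhere.

\begin{definition}
In $(M,\vec{u})$, $X$ is a {\em direct contributor} to $V$ if it belongs to a minimal set of variables whose actual values are directly sufficient for $V=v^*$. It is a {\em contributor} to $Y$ if a chain of direct contributors leads from $X$ to $Y$.
\end{definition}

Direct contribution is the same as causation according to {\bf Def 3}. The notion of a contributor, and its use as a necessary condition for causation, are taken from \citet{bv17,bv18}.

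\begin{principle}[{\bf Contribution}]
If $X=x$ is part of a cause of $Y=y$, then $X$ is a contributor to $Y$.
\end{principle}

The remaining two principles generalize his objection to {\bf Def 8}.

\begin{definition}
$X=x$ is {\em idle} for $Y=y$ in $M$ if for all contexts $\vec{u}$, all values $x'$, and all settings $q$ that involve neither $X$ nor $Y$,
\[
(M,\vec{u})\models[q,X\gets x]\,Y=y\quad\text{implies}\quad(M,\vec{u})\models[q,X\gets x']\,Y=y.
\]
$X$ is {\em irrelevant} to $Y=y$ if all its values are idle, and {\em relevant} otherwise.\footnote{For binary $Y$ this is the causal irrelevance of \citet{galles97}.}
\end{definition}

\begin{principle}[{\bf Relevance}]
If $X=x$ is part of a cause of $Y=y$, then $X$ is relevant to $Y=y$.
\end{principle}

\begin{principle}[{\bf Difference}]
If $X=x$ is part of a cause of $Y=y$, then $X=x$ is not idle for $Y=y$.
\end{principle}

{\bf Difference} implies {\bf Relevance}. Both are very weak, since any intervention at all may be used to exhibit a difference. The counterexamples below all involve causes with a single conjunct, so they also show that the definitions concerned are not strongly counterfactual in Beckers's sense.

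Any two of {\bf Dependence}, {\bf Contribution}, and {\bf Difference} can be had with the definitions we already know.

\begin{proposition}\label{pro:pairs}
{\bf Def 2} and {\bf Def 8} satisfy {\bf Dependence} and {\bf Contribution}. {\bf Modified HP} satisfies {\bf Dependence} and {\bf Difference}. {\bf Def 3} satisfies {\bf Contribution} and {\bf Difference}.
\end{proposition}

\section{A Lower Bound on Irrelevant Causes}\label{sec:race}

In the usual story of late preemption it is stipulated that Suzy is faster than Billy. Let us put whatever settles that into the model.

\begin{example}[The race]\label{ex:race}
A bottle may or may not be in place ($P$), and Suzy and Billy may or may not throw a rock at it ($ST$, $BT$). Both are accurate. If both throw, then $n\geq1$ coins $T_1,\ldots,T_n$ decide whose rock arrives first, by a rule $g:\{0,1\}^n\to\{s,b\}$. All of these variables are binary roots. $H$ records whose rock hits, and $Y$ whether the bottle shatters:
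\[
H=\begin{cases}
0 & \text{if } P=0 \text{ or } ST=BT=0,\\
s & \text{if } P=1,\ ST=1,\ BT=0,\\
b & \text{if } P=1,\ ST=0,\ BT=1,\\
g(T_1,\ldots,T_n) & \text{if } P=ST=BT=1,
\end{cases}
\qquad Y=(H\neq0).
\]
For $t\in\{0,1\}^n$, the {\em tie} $\vec{u}_t$ is the context in which $P=ST=BT=1$ and the coins show $t$. In it, $g(t)$ is the {\em winner} and the other thrower is the {\em loser}. The {\em parity rule} lets Suzy win iff the sum of the coins is even.
\end{example}

Every coin is irrelevant to $Y=1$. If we intervene on $H$, then that settles $Y$. If we do not, then $Y=P\land(ST\lor BT)$. Like the railroad switch, the coins merely select one of two routes to the same outcome.

\begin{theorem}\label{thm:race}
Consider a NESS definition that satisfies {\bf Dependence} and {\bf Contribution}. For every rule $g$ there is a tie in which every set of coins whose reversal would change the winner includes a cause of $Y=1$. Under minimal necessity this holds in every tie. For the parity rule:
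\begin{itemize}
\item there is a tie in which each of the $n$ coins is by itself a cause of $Y=1$;
\item each coin is by itself a cause of $Y=1$ in at least half of all ties.
\end{itemize}
\end{theorem}

\begin{corollary}
No NESS definition satisfies {\bf Dependence}, {\bf Contribution}, and {\bf Relevance}.
\end{corollary}

The idea is this. Suzy's throw has to be necessary for a sufficient set when she wins, and it may not be when she loses. So sufficiency must be sensitive to the coins. But in a NESS definition, to be something that sufficiency is sensitive to is just what it is to be a cause. Under contrastive necessity this does not yet tell us in which tie a given coin is a cause. The proof ranks the ties, and shows that in a tie of highest rank the causes of the shattering must contain enough coins to determine who won.

Little of the two principles is needed. The proof uses only that the bottle's being in place is a cause in each tie, that the loser's throw is not part of a cause, and that causes are ancestors of their effects.

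One might try to escape by denying that parts of causes matter, and insisting only on the ordinary verdicts about the two throws. That does not help.

\begin{proposition}\label{pro:single}
Consider the race with the parity rule, and a NESS definition whose single-conjunct causes are always ancestors of the effect. Suppose that in each tie the winner's throw is by itself a cause of $Y=1$ and the loser's throw is not. Then there is a tie such that each coin is a cause of $Y=1$ either in that tie or in the context obtained from it by withdrawing the loser's throw.
\end{proposition}

\section{Binary Models}\label{sec:binary}

\subsection{Repairing {\bf Def 2}}

The only variable in the race that is not binary is $H$. I now show that the corollary depends on this.

{\bf Def 2} itself does not show it, for it violates {\bf Relevance} on binary models too. Take $H=X\lor C$ and $Y=H\lor\lnot C$, in a context where $X=1$. Then $X$ is irrelevant to $Y=1$. Still, $X=1$ is strongly sufficient along $\{H,Y\}$, and $X=0$ is not strongly sufficient within that network.\footnote{This is close to the example in the proof of Theorem 3 of \citet{cness}.} The remedy is to disregard those members of a set that are irrelevant to the network at hand.

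\begin{definition}
Let $\vec{N}$ be a set of non-roots that contains $Y$, and let $\Rel(\vec{N})$ be the set of variables outside $\vec{N}$ that are relevant to $Y=y$ in $M^{\V\setminus\vec{N}}$. A setting $p$ is {\em relevantly sufficient for $Y=y$ along $\vec{N}$} if $\dom(p)\cap\vec{N}=\emptyset$ and $p|_{\Rel(\vec{N})}$ is strongly sufficient for $Y=y$ along some $\vec{S}\subseteq\vec{N}$. Nothing is relevantly sufficient along any other kind of set. Networks are ordered by inclusion.
\end{definition}

\begin{theorem}\label{thm:repair}
Relevant sufficiency is a notion of sufficiency. Under either interpretation of necessity, the resulting NESS definition satisfies {\bf Contribution} and {\bf Relevance} in all models, and it satisfies {\bf Dependence} whenever all non-root ancestors of $Y$ are binary.
\end{theorem}

The substance lies in {\bf Dependence}. In a binary model, the actual values of the relevant roots are always strongly sufficient for the effect (Lemma \ref{lem:binary}). In the race with the parity rule they are not, because in a tie they leave it open whether $H=s$ or $H=b$.

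Call the version with contrastive necessity {\bf Relevant Def 2}.

\begin{proposition}\label{pro:sandwich}
For causes with a single conjunct, {\bf Def 3} implies {\bf Relevant Def 2}, which implies {\bf Def 2}. If all non-root ancestors of $Y$ are binary, then for such causes {\bf Modified HP} also implies {\bf Relevant Def 2}.
\end{proposition}

Beckers's Proposition 6.2 says that {\bf Def 2} and {\bf Def 3} agree on $X=x$ when the only path from $X$ to $Y$ is a single edge. So the repair keeps the verdicts of {\bf Def 2} on trumping, on his voting example, and on the six variants of the prisoner example, which make up much of his case for it.

\subsection{The Limit of the Repair}

Can we go further on binary models, and replace {\bf Relevance} with {\bf Difference}? We cannot. The obstacle is of a different kind than in the race, and it resembles Condorcet's voting paradox: preemption can go round in a circle.

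\begin{example}[The cycle]\label{ex:cycle}
Four guards may or may not be on duty ($A$, $B$, $C$, $D$). A guard on duty sounds the evening bell ($Y$), except that each defers to the next if that one is on duty too: $A$ to $B$, $B$ to $C$, $C$ to $D$, and $D$ to $A$. To prevent a deadlock, $B$ and $D$ sound it together whenever both are on duty. Guards $A$ and $C$ operate the bell through a relay $H$. All six variables are binary:
\begin{align*}
H&=(A\land\lnot B)\lor(C\land\lnot D),\\
Y&=H\lor(B\land\lnot C)\lor(D\land\lnot A)\lor(B\land D).
\end{align*}
I write a context as the string of values of $A,B,C,D$.
\end{example}

If we do not intervene on $H$, then $Y=A\lor B\lor C\lor D$: when some but not all guards are on duty, one of them is followed in the cycle by an absent one, and when all are on duty $B\land D$ holds. If we do intervene on $H$, then $B$ and $D$ occur only positively in what remains. So whatever else is held fixed, putting $B$ or $D$ on duty never silences the bell. That is, $B=0$ and $D=0$ are idle for $Y=1$.

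\begin{theorem}\label{thm:cycle}
Consider a NESS definition that satisfies {\bf Dependence} and {\bf Contribution} on binary models. In the cycle, it makes $B=0$ a cause of $Y=1$ in context $1010$, or it makes $D=0$ a cause of $Y=1$ in context $0010$. Hence it violates {\bf Difference}, and it is not strongly counterfactual.
\end{theorem}

The race and the cycle each have just one variable between the roots and the effect. This cannot be lowered. Without such a variable, strong and direct sufficiency coincide, so that {\bf Def 2} agrees with {\bf Def 3} and satisfies all four principles by Proposition \ref{pro:pairs}.

\section{Two Notions of Sufficiency}\label{sec:two}

AC2 puts sufficiency to two uses. In clause (b) it certifies that a process ran to completion. In clause (a) its failure is meant to show that the effect was at risk. Strong sufficiency is well suited to the first task, but it can fail merely because the route to the effect is left open. This suggests giving the second task to another notion.

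\begin{definition}
A setting $p$ is {\em robustly sufficient for $Y=y$ along $\vec{N}$} if $Y\in\vec{N}\subseteq\V\setminus\dom(p)$ and $[p,c]\,Y=y$ holds in all contexts and for all settings $c$ of $\V\setminus(\dom(p)\cup\vec{N})$.\footnote{This notion is not new. Apart from the quantification over contexts it is condition AC2(c) of \citet{hp05}. Beckers points out that it also occurs in Pearl's definition of sustenance.} {\bf Mixed Def 2} is Definition \ref{def:ness} with contrastive necessity, robust sufficiency in AC2(a), and strong sufficiency in AC2(b).
\end{definition}

\begin{theorem}\label{thm:mixed}
{\bf Mixed Def 2} satisfies {\bf Dependence}, {\bf Contribution}, and {\bf Difference} in all models. For causes with a single conjunct, it is implied by {\bf Def 3} and by {\bf Modified HP}, and it implies {\bf Def 2}.
\end{theorem}

In a tie that Suzy wins, her throw is a cause according to this definition. Together with $P$ and the coins it is strongly sufficient along $\{H,Y\}$, and with $ST=0$ in its place the bottle survives if Billy does not throw. Billy's throw is not part of a cause, and neither is any coin. So the coins can belong to the sufficient set without becoming causes. By Theorem \ref{thm:race}, no single notion of sufficiency in the sense of Definition \ref{def:notion} reproduces this definition.

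\section{Conclusion}

I have asked how much can be gained by varying the notion of sufficiency in Beckers's scheme. The table shows which principles can be added to {\bf Dependence} and {\bf Contribution}, where notions of sufficiency are those of Definition \ref{def:notion}.

\begin{center}
\begin{tabular}{l|ll}
 & {\bf Relevance} & {\bf Difference}\\ \hline
One notion, all models & no (Thm.~\ref{thm:race}) & no (Thm.~\ref{thm:race})\\
One notion, binary models & yes (Thm.~\ref{thm:repair}) & no (Thm.~\ref{thm:cycle})\\
Two notions, all models & yes (Thm.~\ref{thm:mixed}) & yes (Thm.~\ref{thm:mixed})
\end{tabular}
\end{center}

That {\bf Def 2} fails to be strongly counterfactual is therefore not due to the choice of strong sufficiency. Anyone who accepts {\bf Dependence} and {\bf Contribution} must either accept causes that could never make a difference, or depart from the scheme. My results do not say which of these is right, nor do they apply directly to definitions that add further conditions to the scheme, such as normality. They do show that a small departure is enough.

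\appendix
\section{Appendix}

\section*{NESS Definitions}

\begin{restated}{Proposition \ref{pro:twelve}}
Each of {\bf Def 1} to {\bf Def 12}, and hence {\bf Modified HP}, is equivalent to a NESS definition.
\end{restated}

\begin{proof}
Weak, strong, and direct sufficiency satisfy S1 by Beckers's Proposition 4.6. They satisfy S2 because all interventions in their definitions override the equations for $\dom(p)$. With contrastive necessity they yield {\bf Def 4}, {\bf 5}, {\bf 6}, and with minimal necessity {\bf Def 10}, {\bf 11}, {\bf 12}. His Theorem 5.3 states that {\bf Def 2} is equivalent to {\bf Def 5}, that {\bf Def 8} is equivalent to {\bf Def 11}, that {\bf Def 3}, {\bf 6}, {\bf 9}, {\bf 12} are all equivalent, and that {\bf Def 1} is equivalent to {\bf Modified HP}. He also observes that {\bf Def 7} is never satisfied, so it arises from the notion under which nothing is sufficient.

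This leaves {\bf Modified HP}, whose AC2 demands $\vec{W}$ and $\vec{x}'$ with $(M,\vec{u})\models[\vec{X}\gets\vec{x}',\vec{W}\gets\vec{w}^*]\,Y\neq y$. Call $p$ sufficient if it is weakly sufficient and $\dom(p)$ contains all roots. This satisfies S1 and S2. Use contrastive necessity. If $Y$ is a root, neither definition gives any causes. Otherwise, adding all roots outside $\vec{X}$ to $\vec{W}$ does not affect the condition of {\bf Modified HP}. Once $\vec{X}\cup\vec{W}$ contains all roots the context plays no role, so this condition is exactly AC2(a), and AC2(b) follows from AC1.
\end{proof}

I will use three simple facts about Definition \ref{def:ness} without comment. The empty set never satisfies AC2, so a single conjunct that satisfies AC1 and AC2 is a cause. Every set that satisfies AC1 and AC2 includes a cause. And AC2 is unchanged if (b) says ``within $N$'': if the set in (b) is sufficient along $S\leq N$, then (a) also holds for $S$, by transitivity.

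The next three lemmas hold for all notions of sufficiency. Fix $M$ and $Y=y$.

\begin{lemma}\label{lem:witness}
If $X$ is a cause in $(M,\vec{u})$ with a witness that contains a non-root $H$, then $X$ is a cause in $M^{\{H\}}$, in the context that extends $\vec{u}$ by $H=h^*$.
\end{lemma}

\begin{proof}
All variables have the same actual values in both cases. Each of the two settings $p$ mentioned in AC2 has $H\in\dom(p)$, so $(M^{\{H\}})^{\dom(p)}=M^{\dom(p)}$. By S2, $p$ is sufficient along the same networks in $M$ and in $M^{\{H\}}$.
\end{proof}

A {\em standard} is a set of contexts of the form
\[
G=\{\vec{u}:\ \vec{u}|_{\vec{D}}\text{ is sufficient for }Y=y\text{ within }N\},
\]
where $\vec{D}$ is a set of roots and $N$ is a network. As there are finitely many contexts, there are finitely many standards.

\begin{lemma}\label{lem:standard}
Under contrastive necessity:
\begin{enumerate}
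\item[(i)] $Y=y$ holds in every context that belongs to a standard.
\item[(ii)] If a standard contains $\vec{u}$ but not $\vec{v}$, then the set of roots on which $\vec{u}$ and $\vec{v}$ differ includes a cause in $\vec{u}$.
\item[(iii)] If a binary root $X$ is a cause in $\vec{u}$ with a witness that consists of roots, then some standard contains $\vec{u}$ but not $\vec{u}^X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By S1, $[\vec{u}|_{\vec{D}}]\,Y=y$ holds in $\vec{u}$, and this intervention changes nothing in $\vec{u}$.

(ii) Let the standard be given by $\vec{D}$ and $N$, and let $\vec{X}$ consist of the members of $\vec{D}$ on which $\vec{u}$ and $\vec{v}$ differ. In $\vec{u}$, the set $\vec{X}$ satisfies AC1 by (i). It satisfies AC2 with witness $\vec{D}\setminus\vec{X}$ and contrast values taken from $\vec{v}$.

(iii) Take the network from AC2, and $\vec{D}=\vec{W}\cup\{X\}$.
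\end{proof}

\begin{lemma}\label{lem:minimal}
Under minimal necessity, if $p$ is true in $\vec{u}$ and sufficient within $N$, then so is the restriction of $p$ to the variables that are causes in $\vec{u}$.
\end{lemma}

\begin{proof}
By S1, $Y=y$ holds in $\vec{u}$. Remove the variables that are not causes one at a time. If sufficiency within $N$ were lost on removing $X$, then $X$ would be a cause, with the remaining variables as its witness.
\end{proof}

\section*{Four Principles}

\begin{lemma}\label{lem:local}
Let $Y\in\vec{N}\subseteq\V\setminus\dom(p)$, and let $\vec{N}=\vec{n}$ include $Y=y$. Then $p$ is strongly sufficient along $\vec{N}$, with values $\vec{n}$, iff every $V\in\vec{N}$ is a non-root whose equation holds under every assignment to $\V$ that extends $(p,\vec{N}=\vec{n})$.
\end{lemma}

\begin{proof}
From right to left: for each setting $c$ of the remaining variables, $(p,c,\vec{n})$ solves the equations under the intervention $[p,c]$, and solutions are unique. From left to right: a root in $\vec{N}$ would vary with the context, so there is none. Every assignment $(p,c,\vec{n})$ is the solution under $[p,c]$, so it satisfies the equations for $\vec{N}$.
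\end{proof}

So strong sufficiency along $\vec{N}$ depends only on the equations for $\vec{N}$. It is also {\em monotone}: it is preserved when $p$ is extended to further variables outside $\vec{N}$.

\begin{lemma}\label{lem:prune}
Let $\vec{K}$ consist of $Y$ and its contributors in $(M,\vec{u})$. If $p$ is true in $\vec{u}$ and strongly sufficient for $Y=y$ along $\vec{N}$, then $p|_{\vec{K}}$ is strongly sufficient for $Y=y$ along $\vec{N}\cap\vec{K}$.
\end{lemma}

\begin{proof}
Taking $c$ to be true in $\vec{u}$ shows that $\vec{n}=\vec{n}^*$. Let $V\in\vec{N}\cap\vec{K}$. By Lemma \ref{lem:local}, the actual values of $(\dom(p)\cup\vec{N})\setminus\{V\}$ are directly sufficient for $V=v^*$. Choose a minimal subset with this property. Its members are direct contributors to $V$, so they belong to $\vec{K}$. Hence the equation for $V$ holds under every assignment that gives $(\dom(p)\cup\vec{N})\cap\vec{K}$ its actual values. Now apply Lemma \ref{lem:local} again.
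\end{proof}

\begin{restated}{Proposition \ref{pro:pairs}}
{\bf Def 2} and {\bf Def 8} satisfy {\bf Dependence} and {\bf Contribution}. {\bf Modified HP} satisfies {\bf Dependence} and {\bf Difference}. {\bf Def 3} satisfies {\bf Contribution} and {\bf Difference}.
\end{restated}

\begin{proof}
The claims about {\bf Dependence} are part of Beckers's Proposition 6.3.

Let $\vec{X}$ be a cause according to {\bf Def 2} or {\bf Def 8}, with witness $\vec{W}$ and network $\vec{N}$. Restrict both settings in AC2 to $\vec{K}$. The one in (b) stays sufficient within $\vec{N}$ by Lemma \ref{lem:prune}. The one in (a) stays insufficient within $\vec{N}$ by monotonicity. So $\vec{X}\cap\vec{K}$ satisfies AC2, and $\vec{X}\subseteq\vec{K}$ by AC3.

Let $X=x$ be part of a cause $\vec{X}=\vec{x}$ according to {\bf Modified HP}, so that $[\vec{X}\gets\vec{x}',\vec{W}\gets\vec{w}^*]\,Y\neq y$ holds in $\vec{u}$. Changing the value of $X$ in this intervention to $x$ must restore $Y=y$. Otherwise $\vec{X}\setminus\{X\}$ would satisfy AC2 with witness $\vec{W}\cup\{X\}$. So $X=x$ is not idle.

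Causes according to {\bf Def 3} have a single conjunct (his Proposition 6.1). If $X=x$ is one, then $(X=x,\vec{W}=\vec{w}^*)$ is directly sufficient, while $[X\gets x',\vec{W}\gets\vec{w}^*,c]\,Y\neq y$ for some $x'$ and $c$. So $X=x$ is not idle. Moreover, no part of $\vec{W}=\vec{w}^*$ is directly sufficient, so every minimal directly sufficient part of $(X=x,\vec{W}=\vec{w}^*)$ contains $X$.
\end{proof}

\section*{A Lower Bound on Irrelevant Causes}

\begin{restated}{Theorem \ref{thm:race}}
Consider a NESS definition that satisfies {\bf Dependence} and {\bf Contribution}. For every rule $g$ there is a tie in which every set of coins whose reversal would change the winner includes a cause of $Y=1$. Under minimal necessity this holds in every tie. For the parity rule, there is a tie in which every coin is a cause, and each coin is a cause in at least half of all ties.
\end{restated}

\begin{proof}
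Write $\Delta(t,t')$ for the set of coins on which $t$ and $t'$ differ. We start with three observations.

(1) {\em If a root is a cause of $Y=1$, then its witness consists of roots.} Otherwise the witness contains $H$, and by Lemma \ref{lem:witness} the root is a cause in $M^{\{H\}}$. But there $H$ is the only ancestor of $Y$, and contributors are ancestors.

(2) {\em In every tie, $P$ is a cause.} This is an instance of {\bf Dependence}.

(3) {\em In no tie is the loser's throw part of a cause.} Say $g(t)=s$; the other case is symmetric. The only variable that has $BT$ as a parent is $H$. Consider a true setting that is directly sufficient for $H=s$ and contains $BT=1$. It contains $P=1$ and $ST=1$, since $H=s$ requires both. It stays directly sufficient when we remove $BT$: the assignments with $BT=1$ are covered already, and those with $BT=0$ give $H=s$ by the second line of the equation. So $BT$ is not a contributor, and {\bf Contribution} applies.

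\medskip
First consider contrastive necessity.

(4) {\em In every tie, the winner's throw is a cause.} By (1), (2), and Lemma \ref{lem:standard}(iii), some standard contains $\vec{u}_t$. By part (i) of that lemma, it does not contain the context obtained from $\vec{u}_t$ by withdrawing both throws. By part (ii), $\{ST,BT\}$ includes a cause in $\vec{u}_t$. By (3), that cause is the winner's throw.

Let the {\em rank} $r(t)$ be the number of standards that contain $\vec{u}_t$.

(5) {\em If $g(t)\neq g(t')$ and $r(t)\geq r(t')$, then $\Delta(t,t')$ includes a cause in $\vec{u}_t$.} Suppose it does not. By Lemma \ref{lem:standard}(ii), every standard that contains $\vec{u}_t$ contains $\vec{u}_{t'}$. Since $r(t)\geq r(t')$, the two ties belong to exactly the same standards. Let $Z$ be the throw that wins in $\vec{u}_{t'}$, and thus loses in $\vec{u}_t$. By (1), (4), and Lemma \ref{lem:standard}(iii), some standard $G$ contains $\vec{u}_{t'}$ but not $\vec{u}_{t'}^Z$. Then $G$ contains $\vec{u}_t$ as well. By Lemma \ref{lem:standard}(ii), $\Delta(t,t')\cup\{Z\}$ includes a cause in $\vec{u}_t$. By (3) this cause does not contain $Z$, so it is included in $\Delta(t,t')$ after all.

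By (5), any tie of maximal rank has the property claimed.

\medskip
Second consider minimal necessity, and let $t$ be arbitrary. By (1) and (2), some setting of roots is true in $\vec{u}_t$ and sufficient within a network $N$. By Lemma \ref{lem:minimal}, so is its restriction $q$ to the causes in $\vec{u}_t$. By (3), $q$ omits the throw that loses in $\vec{u}_t$. Suppose that $g(t')\neq g(t)$ and that $q$ contains no coin from $\Delta(t,t')$. Then $q$ is true in $\vec{u}_{t'}$. Applying Lemma \ref{lem:minimal} and (3) in that tie removes the other throw as well. We are left with a sufficient setting of roots that contains neither throw. This contradicts S1, as any context with $ST=BT=0$ shows. So $q$ contains a coin from $\Delta(t,t')$, and that coin is a cause in $\vec{u}_t$.

\medskip
Under the parity rule, reversing any one coin changes the winner. So all coins are causes in a tie with the above property. Under minimal necessity that is every tie. Under contrastive necessity, divide the ties into pairs that differ only at $T_i$. By (5), $T_i$ is a cause in at least one member of each pair.
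\end{proof}

\begin{restated}{Proposition \ref{pro:single}}
Consider the race with the parity rule, and a NESS definition whose single-conjunct causes are always ancestors of the effect. If in each tie the winner's throw is by itself a cause and the loser's throw is not, then there is a tie such that each coin is a cause either in it or in the context obtained by withdrawing the loser's throw.
\end{restated}

\begin{proof}
Observation (1) of the previous proof still holds. Under minimal necessity the previous argument goes through with the winner's throw in the role of $P$, since it only used that the loser's throw is not a cause by itself.

Under contrastive necessity, let $t$ have maximal rank and let $Z$ be the loser's throw in $\vec{u}_t$. Suppose $T_i$ is not a cause in $\vec{u}_t$, and let $t'$ result from $t$ by reversing $T_i$. As in (5), $\vec{u}_t$ and $\vec{u}_{t'}$ belong to the same standards. Since $Z$ is a cause in $\vec{u}_{t'}$, some standard $G$ contains $\vec{u}_{t'}$, and hence $\vec{u}_t$, but not $\vec{u}_{t'}^Z$. Since $Z$ is not a cause in $\vec{u}_t$, Lemma \ref{lem:standard}(ii) gives $\vec{u}_t^Z\in G$. The contexts $\vec{u}_t^Z$ and $\vec{u}_{t'}^Z$ differ only at $T_i$. By the same lemma, $T_i$ is a cause in $\vec{u}_t^Z$.
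\end{proof}

\section*{Binary Models}

\begin{lemma}\label{lem:binary}
Suppose that $Y$ is a non-root, that all other non-roots are binary, and that $Y=y$ holds in $\vec{u}$. Then the actual values of the roots that are relevant to $Y=y$ are strongly sufficient for $Y=y$ along some set of non-roots.
\end{lemma}

\begin{proof}
Call a root {\em settled} if it is relevant to $Y=y$. Recursively, call a non-root $V$ settled if the actual values of its settled parents are directly sufficient for $V=v^*$.\footnote{This is the propagation of known and unknown values that is familiar from the analysis of switching circuits \citep{eichelberger65}.} If $Y$ is settled, then Lemma \ref{lem:local} gives the result, with the settled non-roots as the network.

So suppose $Y$ is unsettled. Order the variables so that roots come first and parents precede their children. Let $V_1,\ldots,V_m$ be the unsettled variables that precede $Y$, in this order, with $V_1,\ldots,V_k$ the irrelevant roots. Let $a$ set all settled variables to their actual values. I claim that for $j=m,m-1,\ldots,k$ there is a setting $q_j$ of some of $V_{j+1},\ldots,V_m$ such that the truth value
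\[
\psi_j(z)\quad\text{of}\quad[a,\ q_j,\ (V_1,\ldots,V_j)\gets z]\,Y=y
\]
is a non-constant function of $z$. All roots are intervened on here, so the context plays no role.

For $j=m$ take $q_m$ to be empty. Then $\psi_m$ is true at the actual values, and it is false somewhere because $Y$ is unsettled.

Assume the claim for some $j>k$. Then $V_j$ is a binary non-root. For an assignment $z$ to $V_1,\ldots,V_{j-1}$, let $f(z)$ be the value that the equation for $V_j$ gives under $a$ and $z$. Since $V_j$ is unsettled, $f$ is not constant, and so {\em it takes both values of $V_j$}. There are two cases.
\begin{itemize}
\item For some value $v$, the function $z\mapsto\psi_j(z,v)$ is not constant. Then let $q_{j-1}=(q_j,V_j=v)$, so that $\psi_{j-1}$ is this function.
\item Otherwise $\psi_j(z,v)=\chi(v)$ for some function $\chi$, which is not constant. Then let $q_{j-1}=q_j$, so that $V_j$ follows its equation and $\psi_{j-1}(z)=\chi(f(z))$. This is not constant, because $f$ takes both values.
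\end{itemize}
This proves the claim. As $\psi_k$ is not constant, $k\geq1$, and $\psi_k$ differs on two assignments that differ in just one coordinate $i\leq k$. But then $V_i$ is relevant to $Y=y$, a contradiction.
\end{proof}

\begin{restated}{Theorem \ref{thm:repair}}
Relevant sufficiency is a notion of sufficiency. Under either interpretation of necessity, the resulting NESS definition satisfies {\bf Contribution} and {\bf Relevance} in all models, and it satisfies {\bf Dependence} whenever all non-root ancestors of $Y$ are binary.
\end{restated}

\begin{proof}
If $p$ is relevantly sufficient along $\vec{N}$, then by monotonicity it is strongly sufficient along some $\vec{S}\subseteq\vec{N}$. This gives S1. If $\vec{N}$ meets $\dom(p)$, then $p$ is relevantly sufficient along $\vec{N}$ in neither $M$ nor $M^{\dom(p)}$. If it does not, then the two models have the same equations for $\vec{N}$, and only those matter. This gives S2.

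Relevant sufficiency inherits monotonicity from strong sufficiency. We need two more facts. A context of $M^{\V\setminus\vec{N}}$ can be imitated by an intervention in $M$, so every member of $\Rel(\vec{N})$ is relevant in $M$. For the same reason, $\Rel(\vec{S})\setminus\vec{N}\subseteq\Rel(\vec{N})$ whenever $Y\in\vec{S}\subseteq\vec{N}$. Consequently, if $\vec{N}$ is a set of non-roots that contains $Y$ and is disjoint from $\dom(p)$, then $p$ is relevantly sufficient within $\vec{N}$ iff it is so along $\vec{N}$.

Now let $\vec{X}$ be a cause with witness $\vec{W}$ and network $\vec{N}$. Let $p$ be the setting in AC2(b) and $p'$ the one in AC2(a). So $p$ is relevantly sufficient along $\vec{N}$ and $p'$ is not.

{\bf Relevance}. Deleting $\vec{X}\setminus\Rel(\vec{N})$ from $p$ and $p'$ does not change their restrictions to $\Rel(\vec{N})$. So $\vec{X}\cap\Rel(\vec{N})$ satisfies AC2, and $\vec{X}\subseteq\Rel(\vec{N})$ by AC3.

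{\bf Contribution}. Applying Lemma \ref{lem:prune} to $p|_{\Rel(\vec{N})}$ shows that $p|_{\vec{K}}$ is relevantly sufficient along $\vec{N}$. By monotonicity, $p'|_{\vec{K}}$ is not. So $\vec{X}\cap\vec{K}$ satisfies AC2 with witness $\vec{W}\cap\vec{K}$, and $\vec{X}\subseteq\vec{K}$ by AC3.

{\bf Dependence}. Let all non-root ancestors of $Y$ be binary. I prove the stronger claim that $X=x$ is a cause whenever AC1 holds and $(M,\vec{u})\models[X\gets x',\vec{Z}\gets\vec{z}^*]\,Y\neq y$ for some $x'$ and $\vec{Z}$. In that case $Y$ is a non-root and $Y\notin\vec{Z}$. Let $\vec{N}$ consist of $Y$ and its non-root ancestors outside $\vec{Z}\cup\{X\}$. Let $p$ be the actual setting of $\V\setminus\vec{N}$, and let $p'$ be $p$ with $x$ replaced by $x'$.

The setting $p$ is a context of $M^{\V\setminus\vec{N}}$ in which $Y=y$ holds. By Lemma \ref{lem:binary}, $p|_{\Rel(\vec{N})}$ is strongly sufficient in that model along some $\vec{S}\subseteq\vec{N}$. By Lemma \ref{lem:local} the same holds in $M$. So $p$ is relevantly sufficient along $\vec{N}$.

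On the other hand, $(M,\vec{u})\models[p']\,Y\neq y$. For beyond $X$ and $\vec{Z}$, $p'$ only fixes roots at their values in $\vec{u}$ and fixes variables that are not ancestors of $Y$. By S1, $p'$ is not sufficient within $\vec{N}$. By monotonicity, neither is the result of deleting $X$ from it. So AC2 holds under both interpretations of necessity.
\end{proof}

\begin{restated}{Proposition \ref{pro:sandwich}}
For causes with a single conjunct, {\bf Def 3} implies {\bf Relevant Def 2}, which implies {\bf Def 2}. If all non-root ancestors of $Y$ are binary, then for such causes {\bf Modified HP} also implies {\bf Relevant Def 2}.
\end{restated}

\begin{proof}
$\Rel(\{Y\})$ consists of the variables on which the truth of $F_Y=y$ depends. So relevant sufficiency along $\{Y\}$ is just direct sufficiency, which gives the first implication. If $X$ is a cause according to {\bf Relevant Def 2} with witness $\vec{W}$ and network $\vec{N}$, then $X\in\Rel(\vec{N})$ by the previous proof. So $X$ satisfies AC2 for strong sufficiency within $\vec{N}$, with witness $\vec{W}\cap\Rel(\vec{N})$. The last implication is the stronger claim that was proved for {\bf Dependence}.
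\end{proof}

\begin{restated}{Theorem \ref{thm:cycle}}
Consider a NESS definition that satisfies {\bf Dependence} and {\bf Contribution} on binary models. In the cycle, it makes $B=0$ a cause of $Y=1$ in context $1010$, or it makes $D=0$ a cause of $Y=1$ in context $0010$.
\end{restated}

\begin{proof}
Within each of the two equations, every variable occurs with only one sign. So a setting that is directly sufficient for the value $1$ contains a whole disjunct: otherwise we obtain the value $0$ by falsifying the literals of all variables that it omits. Hence every minimal such setting is a disjunct. In particular, $H$ contributes to $Y=1$ only if $H=1$. {\bf Contribution} therefore gives:

\begin{quote}
$(*)$ The value of a root is part of a cause of $Y=1$ only if the corresponding literal occurs in a true member of
\[
A\land\lnot B,\quad B\land\lnot C,\quad C\land\lnot D,\quad D\land\lnot A,\quad B\land D.
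\]
\end{quote}

In the binary model $M^{\{H\}}$, the unnegated literal $A$ occurs in no equation, so there $A=1$ is never a cause of $Y=1$. By Lemma \ref{lem:witness}, whenever $A=1$ is a cause of $Y=1$ in $M$, its witness consists of roots. By {\bf Dependence}, it is a cause in $1000$.

Assume now that $B=0$ is not a cause in $1010$ and that $D=0$ is not a cause in $0010$.

\medskip
First consider minimal necessity. Some setting of roots is true in $1000$ and sufficient within a network $N$. By Lemma \ref{lem:minimal} and $(*)$, some part of $(A=1,B=0)$ is sufficient within $N$. That part is true in $1010$, where $B=0$ is not a cause. So, by the same lemma, either $A=1$ or the empty setting is sufficient within $N$. Both are true in $1110$, where $A=1$ is not a cause by $(*)$. So the empty setting is sufficient within $N$. This contradicts S1, since $Y=0$ in $0000$.

\medskip
Second consider contrastive necessity. By Lemma \ref{lem:standard}(iii), some standard contains $1000$ but not $0000$. By $(*)$, $D=0$ is not a cause in $1000$. So this standard contains $1001$, by Lemma \ref{lem:standard}(ii). Applying the same lemma to $1001$ and $0000$ shows that $\{A,D\}$ includes a cause in $1001$. By $(*)$, $D=1$ is not part of a cause there. So $A=1$ is a cause in $1001$.

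Hence some standard $G$ contains $1001$ but not $0001$. By Lemma \ref{lem:standard}(ii), we cannot leave $G$ by reversing a root that is not a cause. Now consider these steps:

\begin{center}
\begin{tabular}{cclc}
From & reverse & which is not a cause because & to reach\\ \hline
$1001$ & $D=1$ & $D\land\lnot A$ and $B\land D$ are false & $1000$\\
$1000$ & $C=0$ & $B\land\lnot C$ is false & $1010$\\
$1010$ & $B=0$ & we assumed so & $1110$\\
$1110$ & $A=1$ & $A\land\lnot B$ is false & $0110$\\
$0110$ & $B=1$ & $B\land\lnot C$ and $B\land D$ are false & $0010$\\
$0010$ & $D=0$ & we assumed so & $0011$\\
$0011$ & $C=1$ & $C\land\lnot D$ is false & $0001$
\end{tabular}
\end{center}

It follows that $0001\in G$, a contradiction.
\end{proof}

\section*{Two Notions of Sufficiency}

\begin{restated}{Theorem \ref{thm:mixed}}
{\bf Mixed Def 2} satisfies {\bf Dependence}, {\bf Contribution}, and {\bf Difference} in all models. For causes with a single conjunct, it is implied by {\bf Def 3} and by {\bf Modified HP}, and it implies {\bf Def 2}.
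\end{restated}

\begin{proof}
Let $Y\in\vec{S}\subseteq\vec{N}\subseteq\V\setminus\dom(p)$. Robust sufficiency of $p$ along $\vec{S}$ implies robust sufficiency along $\vec{N}$, since we can extend any intervention $[p,c]$ by setting $\vec{N}\setminus\vec{S}$ to the values it takes anyway. So AC2 amounts to this: $(\vec{X}=\vec{x},\vec{W}=\vec{w}^*)$ is strongly sufficient along $\vec{N}$, and
\begin{equation}\tag{$\dagger$}
[\vec{X}\gets\vec{x}',\ \vec{W}\gets\vec{w}^*,\ c]\,Y\neq y
\end{equation}
for some $\vec{x}'$ and some setting $c$ of $\V\setminus(\vec{X}\cup\vec{W}\cup\vec{N})$. The context plays no role in $(\dagger)$, because $\vec{N}$ contains no roots.

The choice $\vec{N}=\{Y\}$ gives {\bf Def 3}. If $X=x$ is a cause according to {\bf Modified HP}, add all roots other than $X$ to its witness $\vec{W}$, and take $\vec{N}=\V\setminus(\vec{W}\cup\{X\})$. Then AC2 holds with $c$ empty. This also proves {\bf Dependence}. Strong sufficiency along a network implies robust sufficiency along it, so AC2 of {\bf Mixed Def 2} implies AC2 of {\bf Def 2}.

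For the remaining claims, let $\vec{X}=\vec{x}$ be a cause, with $\vec{W}$, $\vec{N}$, $\vec{x}'$, and $c$ as above.

{\bf Difference}. Let $X=x$ be one of its conjuncts. Changing the value of $X$ in $(\dagger)$ to $x$ must restore $Y=y$. Otherwise $\vec{X}\setminus\{X\}$ would satisfy AC2 with witness $\vec{W}\cup\{X\}$, contrary to AC3. So $X=x$ is not idle.

{\bf Contribution}. Intersect $\vec{X}$, $\vec{W}$, and $\vec{N}$ with $\vec{K}$. By Lemma \ref{lem:prune}, AC2(b) holds for the three smaller sets. Let $c'$ give each variable outside these sets the value it has under the intervention in $(\dagger)$. The intervention that consists of $\vec{x}'$ on $\vec{X}\cap\vec{K}$, $\vec{w}^*$ on $\vec{W}\cap\vec{K}$, and $c'$ has the same solution as the one in $(\dagger)$, and so it makes $Y\neq y$. Thus $\vec{X}\cap\vec{K}$ satisfies AC2, and $\vec{X}\subseteq\vec{K}$ by AC3.
\end{proof}

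\end{document}
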